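\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fM}{\mathfrak M}
\newcommand{\tM}{\widetilde{\mathfrak M}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{On Null Controllability for Parabolic Systems with Delay and Memory:
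Proofs without Carleman Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jha and George obtained delay and memory-type null controllability of a heat
equation with moving controls from three hypotheses on the adjoint system and
a chain of Carleman estimates. We prove their theorem from the same three
hypotheses by one application of Gronwall's inequality, a short contradiction
argument and duality. The proof works for any $C_0$-semigroup on a Hilbert
space and any square integrable kernels. We also show that, for the heat
equation, two of the hypotheses are incompatible. We therefore add a second
result that uses none of them. It gives an explicit control when the delay
operator is a multiplication, the memory kernel is an exponential polynomial,
the terminal kernel is scalar and analytic, and the control set contains a
separating layer that lasts longer than the delay. The last condition holds
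for small delays in the geometry of Chaves-Silva, Rosier and Zuazua.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Null controllability of a linear evolution equation is usually proved through
an observability inequality for its adjoint \cite{Lions}. For the heat
equation, Carleman estimates supply this inequality from any nonempty open set
and in any time \cite{FI}.

Memory changes the picture. With a fixed control region, null controllability
may fail \cite{GI,HP,SV}. Chaves-Silva, Rosier and Zuazua \cite{CRZ} developed
Carleman estimates for regions that move across the domain, and Chaves-Silva,
Zhang and Zuazua \cite{CZZ} used them to drive both the state and the
accumulated memory to zero. Observability for analytic kernels is studied in
\cite{WZZ}. Parabolic equations with a time delay are treated in \cite{ABDM}.

Jha and George \cite{JG} combine the two effects in the system
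\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&y'(t)=\fA y(t)+\fA_1y(t-h)+(\fM*y)(t)+\fB(t)u(t),\qquad 0<t<T,\\
&y(0)=y_0,\qquad y=\phi\ \text{ on }(-h,0),
\end{aligned}
\right.
\end{equation}
where $0<h<T$ and $(\fM*y)(t)=\int_0^t\fM(t-s)y(s)\,ds$. Throughout, $Y$ and
$U$ are real Hilbert spaces, $\fA$ generates a $C_0$-semigroup on $Y$, and
\[
\fA_1\in\cL(Y),\qquad \fM,\tM\in L^2(0,T;\cL(Y)),\qquad
\fB\in L^2(0,T;\cL(U,Y)).
\]
The datum $(y_0,\phi)$ lies in $\cH:=Y\times L^2(-h,0;Y)$. In \cite{JG} the
value $y_0$ is written $\phi(0)$.

\begin{definition}[\cite{JG}]
System \eqref{eq:state} is \emph{delay and memory-type null controllable} if
each datum in $\cH$ admits a control $u\in L^2(0,T;U)$ for which
\begin{equation}\label{eq:goal}
y(T)=0,\qquad \fA_1y=0\ \text{ a.e. on }(T-h,T),\qquad (\tM*y)(T)=0.
\end{equation}
\end{definition}

The main theorem of \cite{JG}, Theorem~3.15 there, asserts this property for
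the heat equation with a moving control and a finite sum of exponentials as
kernel $\fM$. Besides conditions on the geometry and on a weight, it assumes
three properties of the adjoint system: short-time energy closure, unique
continuation and terminal compactness. Its proof, the only one known to us,
uses a moving weight, three Carleman estimates, a weighted Volterra inequality
and the Aubin--Lions lemma.

\medskip
\noindent\textbf{Main contributions.}

\medskip
\noindent\textit{(i)}
We prove that theorem and its observability inequality without any of these
tools (Theorem~\ref{thm:main} and Corollary~\ref{cor:JG}). Only the three
hypotheses on the adjoint system are used. The scheme is that of the
finite-dimensional result without delay in \cite[Theorem~3.1(i)]{CZZ}. The one
additional step is to restart the adjoint equation before time $T-h$, where
its prescribed future values no longer enter.

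\medskip
\noindent\textit{(ii)}
For the heat equation, the unique continuation and terminal compactness
hypotheses cannot both hold (Proposition~\ref{prop:empty}). The parabolic
statement in \cite{JG} is therefore true but vacuous. The proof in (i) does
not rely on this fact.

\medskip
\noindent\textit{(iii)}
We give a parabolic result that is not vacuous (Theorem~\ref{thm:explicit}).
It drops the three hypotheses. In exchange, $\fA_1$ must be a multiplication
operator, $\tM$ must be scalar and analytic, and the control set must satisfy
a separation condition involving $h$. The kernel $\fM$ may be any exponential
polynomial. The control is obtained by cutting off a potential of the free
solution. This device is familiar from behavioral systems theory \cite{PS} and
is related to flatness \cite{FLMR}.

\medskip
\noindent\textit{(iv)}
Examples show that none of the restrictions on $h$, $\fA_1$ and $\tM$ in (iii)
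can simply be deleted.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:abstract} contains the whole proof of (i).
Section~\ref{sec:parabolic} specializes it to the heat equation and proves
(ii) and (iii). The examples are in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes.

\section{Duality and Abstract Observability}
\label{sec:abstract}

All solutions are mild solutions, and $C$ denotes constants independent of the
data. If $\fB u$ in \eqref{eq:state} is replaced by $f\in L^1(0,\tau;Y)$, with
$\tau\le T$, Picard iteration gives a unique solution on $[0,\tau]$, and
\begin{equation}\label{eq:gronwall}
\sup_{0\le t\le\tau}\|y(t)\|
\le C\bigl(\|y_0\|+\|\phi\|_{L^2(-h,0;Y)}+\|f\|_{L^1(0,\tau;Y)}\bigr),
\end{equation}
with $C$ independent of $\tau$. Indeed, Duhamel's formula bounds $\|y(t)\|$ by
an expression of this form plus
$C(\|\fA_1\|+\|\fM\|_{L^1})\int_0^t\|y(s)\|\,ds$, and Gronwall's inequality
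applies. The same holds with $\fA^*,\fA_1^*,\fM^*$ in place of
$\fA,\fA_1,\fM$.

The adjoint system, with data $(w_T,\psi,z_T)\in Y\times L^2(T,T+h;Y)\times Y$,
is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
&-w'(t)=\fA^*w(t)+\fA_1^*w(t+h)+\int_t^T\fM(s-t)^*w(s)\,ds-\tM(T-t)^*z_T,\\
&w(T)=w_T,\qquad w=\psi\ \text{ on }(T,T+h).
\end{aligned}
\right.
\end{equation}
An \emph{adjoint solution} $w$ is understood to carry its data. We set
\[
\cE w:=\bigl(w(0),\,\fA_1^*w(\cdot+h)|_{(-h,0)}\bigr)\in\cH,\qquad
\cO(w):=\int_0^T\|\fB(t)^*w(t)\|_U^2\,dt .
\]

\subsection{Observability--controllability duality}

The following is \cite[Theorem~2.1]{JG}. We include the standard argument;
compare \cite[Proposition~2.1]{CZZ}.

\begin{lemma}[Duality]\label{lem:duality}
System \eqref{eq:state} is delay and memory-type null controllable if and only
if there is $C$ such that all adjoint solutions satisfy
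\begin{equation}\label{eq:obs}
\|\cE w\|_{\cH}^2=\|w(0)\|^2+\int_0^h\|\fA_1^*w(t)\|^2\,dt\le C\,\cO(w).
\end{equation}
\end{lemma}

\begin{proof}
If $y'=\fA y+f$ and $-w'=\fA^*w+g$ with $f,g\in L^1(0,T;Y)$, then Duhamel's
formula and Fubini's theorem give
$[\langle y,w\rangle]_0^T=\int_0^T(\langle f,w\rangle-\langle y,g\rangle)\,dt$.
Apply this to \eqref{eq:state} and \eqref{eq:adjoint}. The terms in $\fM$
cancel, and those in $\fA_1$ cancel except on the two end intervals. With
$d=(y_0,\phi)$, we get
\begin{multline*}
\langle y(T),w_T\rangle+\int_{T-h}^T\langle\fA_1y(t),\psi(t+h)\rangle\,dt
-\langle(\tM*y)(T),z_T\rangle\\
=\langle d,\cE w\rangle_{\cH}+\langle u,\fB^*w\rangle_{L^2(0,T;U)} .
\end{multline*}
So \eqref{eq:goal} holds exactly when the right side vanishes for every $w$.

Under \eqref{eq:obs}, the map $\fB^*w\mapsto-\langle d,\cE w\rangle$ is a
well-defined bounded linear functional on a subspace of $L^2(0,T;U)$. The
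Riesz theorem gives the required $u$. Conversely, if each $d$ has a control,
the set $\{\cE w:\cO(w)\le1\}$ is weakly bounded. It is then bounded, which is
\eqref{eq:obs}.
\end{proof}

\subsection{The controllability theorem}

Fix $\delta\in(0,(T-h)/2)$ and put
\[
\cR(w):=\int_{T-h-2\delta}^T\|w(t)\|^2\,dt,\qquad
\cT(w):=\|w_T\|^2+\int_0^T\|\tM(t)^*z_T\|^2\,dt .
\]
These are the quantities $\cR_{\rm sh}$ and $\cT_{\rm eff}$ of \cite{JG}. The
next three conditions are Assumptions~3.9, 3.11 and~3.12 of that paper.

\begin{assumption}[Hypotheses on the adjoint system]\label{ass:adjoint}
\leavevmode
\begin{itemize}
\item[\rm(H1)] There is $C$ such that $\cR(w)\le C(\cT(w)+\cO(w))$ for all
adjoint solutions.
\item[\rm(H2)] If $\cO(w)=0$, then $\cT(w)=0$.
\item[\rm(H3)] If $\sup_k\cT(w^k)<\infty$ and $\cO(w^k)\to0$, then along a
subsequence $\cT(w^k)\to\cT(w^\infty)$, where $w^\infty$ is the limiting
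adjoint solution.
\end{itemize}
\end{assumption}

As in \cite{JG}, it is part of (H3) that the limiting trajectory is an adjoint
solution with its own terminal data. There the limit is taken in
$L^2(0,T-\varepsilon;Y)$ for every $\varepsilon>0$. For a sequence bounded in
$L^2(0,T;Y)$ such a limit equals the weak limit, which is all that we use.

\begin{theorem}[Observability and null controllability]\label{thm:main}
Under Assumption~\ref{ass:adjoint}, inequality \eqref{eq:obs} holds and system
\eqref{eq:state} is delay and memory-type null controllable.
\end{theorem}

\begin{proof}
\textbf{Step 1: Restarting the adjoint equation.}
Choose $\tau\in[T-h-2\delta,T-h]$ with $2\delta\|w(\tau)\|^2\le\cR(w)$. On
$[0,\tau]$, the function $t\mapsto w(\tau-t)$ solves \eqref{eq:state} with
coefficients $\fA^*,\fA_1^*,\fM^*$, initial value $w(\tau)$ and source
\[
f(t)=\int_\tau^T\fM(s-\tau+t)^*w(s)\,ds-\tM(T-\tau+t)^*z_T .
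\]
Its history consists of the values of $w$ on
$(\tau,\tau+h)\subset(T-h-2\delta,T)$, so its squared norm is at most
$\cR(w)$. By Cauchy--Schwarz, $\|f\|_{L^1}^2\le C(\cR(w)+\cT(w))$. We use
\eqref{eq:gronwall} on $[0,\tau]$, the definition of $\cR$ on $[\tau,T]$, and
then (H1):
\begin{equation}\label{eq:prelim}
\|w(0)\|^2+\int_0^T\|w(t)\|^2\,dt\le C\bigl(\cR(w)+\cT(w)\bigr)
\le C\bigl(\cT(w)+\cO(w)\bigr).
\end{equation}

\textbf{Step 2: The bound $\cT\le C\,\cO$.}
If it fails, there are adjoint solutions with $\cT(w^k)=1$ and $\cO(w^k)\to0$.
By \eqref{eq:prelim} we may assume that $w^k\rightharpoonup w^\infty$ in
$L^2(0,T;Y)$. Then $\fB^*w^k\rightharpoonup\fB^*w^\infty$ in $L^1(0,T;U)$, so
$\fB^*w^\infty=0$. Now (H3) gives $\cT(w^\infty)=1$, while (H2) gives
$\cT(w^\infty)=0$. This is a contradiction.

Since $\fA_1$ is bounded, the two steps give \eqref{eq:obs}.
Lemma~\ref{lem:duality} completes the proof.
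\end{proof}

\section{Parabolic Equations with Delay, Memory and Moving Controls}
\label{sec:parabolic}

Let $\Theta\subset\RR^n$ be a bounded smooth domain and
$Q=(0,T)\times\Theta$. Let the control regions $\varpi(t)\subset\RR^n$ be such
that $\mathcal N:=\{(t,x):x\in\varpi(t)\}$ is open in $[0,T]\times\RR^n$. This
is the case for an open set transported by a flow. We consider
\begin{equation}\label{eq:heat}
\left\{
\begin{aligned}
&y_t-\Delta y-\fA_1y(t-h)-\fM*y=\chi_{\varpi(t)}u&&\text{in }Q,\\
&y=0&&\text{on }(0,T)\times\partial\Theta,\\
&y(0)=y_0,\qquad y=\phi\ \text{ on }(-h,0).
\end{aligned}
\right.
\end{equation}
This is \eqref{eq:state} with $Y=U=L^2(\Theta)$, $\fB(t)=\chi_{\varpi(t)}$,
and $\fA=\Delta$ on $D(\Delta)=H^2(\Theta)\cap H_0^1(\Theta)$. Let $(e_k)$ be
an orthonormal basis of eigenfunctions, $-\Delta e_k=\lambda_ke_k$.

\subsection{The theorem of Jha and George and its hypotheses}

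The following special case of Theorem~\ref{thm:main} contains
\cite[Corollary~3.14 and Theorem~3.15]{JG}. The conditions imposed there on
the geometry, the weight and the form of $\fM$ are not needed.

\begin{corollary}\label{cor:JG}
Let $\fA_1\in\cL(L^2(\Theta))$ and $\fM,\tM\in L^2(0,T;\cL(L^2(\Theta)))$. If
{\rm(H1)--(H3)} hold, then so does \eqref{eq:obs}, and \eqref{eq:heat} is
delay and memory-type null controllable.
\end{corollary}

Assumption~\ref{ass:adjoint} can be met in the abstract setting, for instance
when $\dim Y<\infty$, $\fA_1=0$ and $\fB=I$. It cannot be met by the heat
equation.

\begin{proposition}\label{prop:empty}
For system \eqref{eq:heat}, {\rm(H2)} and {\rm(H3)} never hold together.
\end{proposition}

\begin{proof}
Let $w^k$ have data $(e_k,0,0)$, so that $\cT(w^k)=1$. Put
$p^k(t)=e^{-\lambda_kt}e_k$ for $t\ge0$ and $p^k(t)=0$ for $t<0$. The
difference $w^k(T-\cdot)-p^k$ solves \eqref{eq:state} with adjoint
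coefficients, zero data and source $\fA_1^*p^k(\cdot-h)+\fM^**p^k$. This
source has $L^1$ norm at most $C/\lambda_k$. By \eqref{eq:gronwall},
$w^k\to0$ in $L^2(Q)$, and so $\cO(w^k)\to0$. For the limiting trajectory,
(H3) requires $\cT=1$ and (H2) requires $\cT=0$.
\end{proof}

The rest of the paper does not use (H1)--(H3).

\subsection{Geometric assumption and cutoff function}

Define
\[
G:=\mathcal N\cap\bigl((0,T)\times\overline\Theta\bigr),\qquad
G_h:=\{(t,x):[t,t+h]\times\{x\}\subset G\}.
\]
The set $G_h$ is relatively open in $(0,T-h)\times\overline\Theta$.

\begin{assumption}[Separating layer]\label{ass:layer}
There is $\eta\in C^\infty(\RR\times\overline\Theta)$ with $\eta=1$ for
$t\le0$, $\eta=0$ for $t\ge T$, and $\supp\nabla_{t,x}\eta\subset G_h$.
\end{assumption}

\begin{lemma}[Construction of the cutoff]\label{lem:geometry}
Let $K\subset\mathcal N$ be compact, with time slices $K_t$. Suppose that
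\begin{itemize}
\item[\rm(a)] $\Theta\setminus K_t$ has at most two components for each
$t\in[0,T]$;
\item[\rm(b)] the graph of every $\gamma\in C([0,T];\Theta)$ meets $K$.
\end{itemize}
Then Assumption~\ref{ass:layer} holds for all sufficiently small $h>0$.
\end{lemma}

Conditions (a) and (b) are among the geometric conditions
\cite[(1.13)--(1.17)]{CRZ}, repeated in \cite[Assumption~3.1]{JG}. There
$K_t=Z(\overline{\varpi_0},t,0)$ for a flow $Z$ and a bounded open set
$\varpi_0$. To have $K\subset\mathcal N$ we take, as in \cite{CRZ}, a slightly
larger control region $\varpi(t)=Z(\varpi,t,0)$, with $\varpi$ open and
$\overline{\varpi_0}\subset\varpi$. In that setting the separation proved
below also appears in the sign of the time derivative of the weight in
\cite[Lemma~4.3]{CRZ}.

\begin{proof}
Let $\Omega=\overline Q\setminus K$. Its slices $\Omega_t$ have at most two
components, since $\Theta\setminus K_t$ is dense in $\Omega_t$. By a
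\emph{graph} we mean a continuous curve $t\mapsto(t,\gamma(t))$ in $\Omega$.
There is no graph over $[0,T]$, because it could be pushed slightly into
$\Theta$, contradicting (b). Every point of $\Omega$ has a relatively open
neighborhood $I\times B\subset\Omega$ with $I$ an interval and $B$ path
connected. We call such a set a \emph{box}.

We first find a set $D$, open and closed in $\Omega$, that contains
$\Omega\cap\{t=T\}$ and misses $\{t=0\}$. If $\Omega_0$ is empty, take
$D=\Omega$. Otherwise let $A$ be the set of points reached by graphs starting
at time $0$. A path in $\Omega_t$ also lies in $\Omega_s$ for $s$ near $t$, so
the last part of a graph can be rerouted along it and within a box. Hence $A$
is open and each $A_t$ is a union of components of $\Omega_t$. It follows that
$\{t:A_t\ne\emptyset\}=[0,\alpha)$ for some $\alpha\in(0,T]$.

Let $D$ consist of the points of $\Omega$ with $t\ge\alpha$ and the starting
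points of graphs ending at time $\alpha$. For the same reason, $D$ is open and
each $D_t$ is a union of components. Also $A\cap D=\emptyset$, since $A_t$ is
empty for $t\ge\alpha$.

Suppose that a box $I\times B$ contains a point $(s,x)\in D$. If $r\in I$ and
$r<\alpha$, then $D_r\ne\emptyset$: for $r\ge s$ follow the graph from
$(s,x)$, and for $r<s$ note that $(r,x)\in D$ by waiting at $x$. As
$A_r\ne\emptyset$ and there are at most two components,
$\Omega_r=A_r\cup D_r$. This equality is trivial for $r\ge\alpha$. The box is
thus covered by the disjoint open sets $A$ and $D$, so it lies in $D$.
Therefore $D$ is closed in $\Omega$, as required.

The set $F=\overline Q\setminus\mathcal N$ is a compact subset of $\Omega$.
Hence
\[
(F\setminus D)\cup\bigl((-\infty,0]\times\overline\Theta\bigr)
\qquad\text{and}\qquad
(F\cap D)\cup\bigl([T,\infty)\times\overline\Theta\bigr)
\]
are disjoint closed sets. Choose a smooth $\eta$ equal to $1$ near the first
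and to $0$ near the second. On $\RR\times\overline\Theta$, the support of
$\nabla_{t,x}\eta$ is a compact subset of $G$. It lies in $G_h$ for small $h$.
\end{proof}

\subsection{Null controllability by an explicit control}

Multiplying the free solution by $\eta$ would leave a memory term outside the
control set. We multiply instead a potential of the free solution, in terms of
which the memory is a local operator.

\begin{theorem}[Explicit control]\label{thm:explicit}
Let Assumption~\ref{ass:layer} hold, and let $\fA_1$ be multiplication by
$a\in L^\infty(\Theta)$. Let $\fM$ and $\tM$ be scalar, with $\tM$ real
analytic on $[0,T]$ and $P(\partial_t)\fM=0$ for some real monic polynomial
$P$ of degree $J\ge1$. Then \eqref{eq:heat} is delay and memory-type null
controllable, and one can achieve $y=0$ on $[T-h,T]$.
\end{theorem}

For the kernels $\fM(t)=\sum_{j=1}^J\alpha_je^{-\mu_jt}$ of \cite{JG}, take
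$P(\lambda)=\prod_j(\lambda+\mu_j)$.

\begin{proof}
Let $k\in C^\infty([0,T])$, and let $v\in C^J([0,T];L^2(\Theta))$ satisfy
$\partial_t^iv(0)=0$ for $i<J$. Integration by parts gives
\begin{equation}\label{eq:parts}
k*P(\partial_t)v=(P(\partial_t)k)*v+R_k(\partial_t)v,
\end{equation}
where $R_k$ is a polynomial of degree less than $J$ that depends only on $k$
and $P$. In particular,
\begin{equation}\label{eq:local}
\fM*P(\partial_t)v=R_{\fM}(\partial_t)v .
\end{equation}

\textbf{Step 1: The potential.}
Let $\bar y$ solve \eqref{eq:heat} with $u=0$, and let $z$ solve
\[
P(\partial_t)z=\bar y,\qquad \partial_t^iz(0)=0\quad(i<J).
\]
Write
$W_\sigma=H^1(\sigma,T;L^2(\Theta))\cap L^2(\sigma,T;D(\Delta))$. Since
$\bar y_t-\Delta\bar y\in L^2(Q)$, the $L^2$ regularity of the heat equation
gives $\bar y-e^{t\Delta}y_0\in W_0$. Hence $\bar y\in W_\sigma$ for all
$\sigma>0$. Moreover $1*\bar y\in W_0$, because
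$\int_0^te^{s\Delta}y_0\,ds=\Delta^{-1}(e^{t\Delta}-I)y_0$. For $i<J$, the
function $\partial_t^iz$ has the form
$k*\bar y=k(0)(1*\bar y)+k'*(1*\bar y)$ with $k$ smooth, so it lies in $W_0$.
By its equation, $z\in C^J([0,T];L^2(\Theta))$ and
$\partial_t^Jz\in W_\sigma$ for $\sigma>0$.

\textbf{Step 2: A corrector for the terminal kernel.}
Put $N=P(\partial_t)\tM$ and $g=(N*(\eta z))(T)\in D(\Delta)$. If $N\equiv0$,
then $g=0$ and we set $b=0$. Otherwise we choose a smooth $b$, compactly
supported in $G_h$, with
\[
\int_0^TN(T-s)\,b(s,x)\,ds=1\qquad(x\in\overline\Theta).
\]
To do so, note that each line $\RR\times\{x\}$ meets $G_h$, since $\eta$ is
not constant on it. Thus $\overline\Theta$ has a finite relatively open cover
$(B_i)$ with $I_i\times B_i\subset G_h$ for some open intervals $I_i$. The
analytic function $N$ vanishes on no interval, so there are
$\theta_i\in C_c^\infty(I_i)$ with $\int N(T-s)\theta_i(s)\,ds=1$. Take
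$b=\sum_i\theta_i(t)\beta_i(x)$, where $(\beta_i)$ is a smooth partition of
unity subordinate to $(B_i)$.

\textbf{Step 3: The control.}
Set $y=\phi$ on $(-h,0)$, and on $[0,T]$ define
\begin{equation}\label{eq:control}
v=\eta z-bg,\qquad y=P(\partial_t)v,\qquad
u=y_t-\Delta y-a\,y(t-h)-\fM*y .
\end{equation}
The set $S=\supp\nabla_{t,x}\eta\cup\supp b$ is a compact subset of $G_h$. So
$v=z$ for small $t$, and $v=0$ for $t\ge T-h$. Thus $y=\bar y$ and $u=0$ for
small $t$. By Step~1 and the Leibniz rule, $y\in W_\sigma$ for all
$\sigma>0$. Hence $u\in L^2(Q)$, and $y$ is the solution with datum
$(y_0,\phi)$ and source $u$. It vanishes on $[T-h,T]$, and \eqref{eq:parts}
gives
\[
(\tM*y)(T)=(N*v)(T)=g-g=0 .
\]

It remains to show that $u=\chi_{\varpi(t)}u$. The compact set
$S^+=\{(t+s,x):(t,x)\in S,\ 0\le s\le h\}$ lies in $G$. Let
$(t_0,x_0)\in Q\setminus S^+$. The segment $[t_0-h,t_0]\times\{x_0\}$ misses
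$S$. On a connected neighborhood $V$ of it, $b=0$ and $\eta$ equals a constant
$c$. Hence $v=cz$ and $y=c\bar y$ on $V\cap\{t>0\}$. If $V$ meets $\{t\le0\}$,
then $c=1$, and $y=c\bar y$ holds there too. By \eqref{eq:local}, near
$(t_0,x_0)$ we have
\[
\fM*y=R_{\fM}(\partial_t)v=c\,R_{\fM}(\partial_t)z=c\,\fM*\bar y .
\]
So near this point each term of $u$ in \eqref{eq:control} is $c$ times the
corresponding term for $\bar y$. As $\bar y$ is the free solution, $u=0$
there.
\end{proof}

\begin{remark}
When $a=0$ the value of $h$ plays no role in the equation.
Lemma~\ref{lem:geometry} and Theorem~\ref{thm:explicit} then give memory-type
null controllability for exponential-polynomial kernels in the geometry of
\cite{CRZ}. Results of this kind were obtained in \cite[Section~4]{CZZ} by
Carleman estimates.
\end{remark}

\section{Examples}
\label{sec:examples}

Take $\Theta=(0,1)$, $T=1$ and $\varpi(t)=(t-\ell,t+\ell)$, with
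$0<\ell<1/2$. This moving interval satisfies the geometric conditions of
\cite{CRZ,JG}.

\subsection{The size of the delay}

Let $h<\ell$. Choose a smooth $\theta$ that goes from $1$ to $0$ with
$\supp\theta'\subset(0,\ell-h)$, and put $\eta(t,x)=\theta(t-(1-\ell)x)$. The
strip $\{0<t-(1-\ell)x<\ell,\ 0\le x\le1\}$ lies in $G$. So
Assumption~\ref{ass:layer} holds and Theorem~\ref{thm:explicit} applies.

For $\ell<h<1$, controllability fails when $\fA_1=I$ and $\fM=0$. Fix
$0<\varepsilon<h-\ell$ and let
\[
V_k=\bigl(\ell+\varepsilon+kh,\ (k+1)h\bigr)\times(0,\varepsilon),
\qquad k\ge-1 .
\]
If \eqref{eq:goal} holds, the extensions of $y$ and $u$ by zero solve the
equation for all $t>0$. For $k\ge0$ the control does not act on $V_k$, so
$y(t-h)=y_t-y_{xx}$ there. Thus $y=0$ on $V_k$ implies $y=0$ on $V_{k-1}$.
Starting from a large $k$, we find $\phi=0$ on $V_{-1}$. The history
$\phi\equiv1$ therefore cannot be controlled, and the threshold $\ell$ is
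sharp.

\subsection{A nonlocal delay operator}

Let $\fA_1=e^{\Delta}$ and $\fM=0$, with any $h\in(0,1)$. This operator is
bounded and injective, and its range consists of analytic functions. If
\eqref{eq:goal} holds, then $y=0$ on $(T-h,T)$. Suppose that $y=0$ on an open
interval $I\subset(0,T)$. For a.e.\ $t\in I$, the equation shows that
$\fA_1y(t-h)$ vanishes outside $\varpi(t)$. By analyticity and injectivity,
$y(t-h)=0$. Iterating gives $\phi=0$, so no nonzero history can be controlled.

\subsection{A rough terminal kernel}

Let $\fA_1=0$, $\fM=0$ and $\tM(t)=(1-t)^{-1/4}\in L^2(0,1)$. For any control,
$y-e^{t\Delta}y_0\in L^2(0,1;D(\Delta))$. Hence $(\tM*y)(1)=0$ forces
$\int_0^1s^{-1/4}e^{s\Delta}y_0\,ds\in D(\Delta)$. Since
$\int_0^1s^{-1/4}e^{-\lambda_ks}\,ds\ge c\lambda_k^{-3/4}$ with $c>0$, this
requires $\sum_k\lambda_k^{1/2}|\langle y_0,e_k\rangle|^2<\infty$. That
condition fails for some $y_0\in L^2(\Theta)$.

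\section{Conclusion}
\label{sec:conclusion}

The controllability theorem of \cite{JG} follows from its three hypotheses on
the adjoint system by Gronwall's inequality and duality. For the heat equation
these hypotheses are inconsistent, and the geometric assumption alone does not
imply the conclusion. For multiplicative delay operators,
exponential-polynomial memory and scalar analytic terminal kernels,
Assumption~\ref{ass:layer} replaces them and leads to the explicit control
\eqref{eq:control}. We have not characterized all control sets for which
\eqref{eq:heat} is controllable.

\begin{thebibliography}{99}

\bibitem{Lions}
J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation
de syst\`emes distribu\'es}, Masson, Paris, 1988.

\bibitem{FI}
A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution
Equations}, Seoul National University, 1996.

\bibitem{GI}
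S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat
equation with memory, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013)
288--300.

\bibitem{HP}
A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with
memory, \emph{Systems Control Lett.} 61 (2012) 999--1002.

\bibitem{SV}
D. A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing
effect for the heat equation with space-dependent memory, arXiv:2612.26463.

\bibitem{CRZ}
F. W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of
viscoelasticity with a moving control, \emph{J. Math. Pures Appl.} 101 (2014)
198--222; arXiv:1303.3452.

\bibitem{CZZ}
F. W. Chaves-Silva, X. Zhang, E. Zuazua, Controllability of evolution
equations with memory, \emph{SIAM J. Control Optim.} 55 (2017) 2437--2459;
arXiv:1705.07683.

\bibitem{WZZ}
G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with
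time-dependent analytic memory, \emph{Arch. Ration. Mech. Anal.} 248 (2024)
115.

\bibitem{ABDM}
F. Ammar Khodja, C. Bouzidi, C. Dupaix, L. Maniar, Null controllability of
retarded parabolic equations, \emph{Math. Control Relat. Fields} 4 (2014)
1--15.

\bibitem{JG}
D. P. Jha, R. K. George, Observability and null controllability for parabolic
systems with delay and memory, arXiv:2506.22221.

\bibitem{PS}
H. K. Pillai, S. Shankar, A behavioral approach to control of distributed
systems, \emph{SIAM J. Control Optim.} 37 (1999) 388--408.

\bibitem{FLMR}
M. Fliess, J. L\'evine, P. Martin, P. Rouchon, Flatness and defect of
non-linear systems: introductory theory and examples, \emph{Internat. J.
Control} 61 (1995) 1327--1361.

\end{thebibliography}

\end{document}
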